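# Sharp Refined Regret for Variance-Aware Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Han, Lv, Xu and Zhou showed that the regret of UCB-V is of order at most $V\sqrt{T\log T}/(\sqrt V+\sigma_1)$, up to an additive term. Here $\sigma_1^2$ is the variance of the optimal arm and $V$ is the total variance of the other arms. They conjectured that, for $K$ arms, this is optimal up to logarithmic factors. We determine this refined regret up to constants. For arbitrary rewards in $[0,1]$ with unknown variances, we give a policy that replaces $\log T$ by $\log(1/\delta)$ at confidence $1-\delta$. A matching lower bound proves the conjecture with no logarithmic loss. A second tuning of the policy bounds the expected regret, which behaves differently: $\log T$ gives way to the logarithm of a variance ratio, and this logarithm *divides* the regret when the optimal arm is the noisy one. The gain over UCB-V is then as large as a factor $\log T$. No policy with this guarantee can improve it by more than a constant at any value of its parameters.

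## 1 Introduction

In a multi-armed bandit, the cost of exploration depends on how noisy the rewards are. Variance-aware algorithms such as UCB-V [2] estimate the noise as they run. This paper asks exactly how much they can gain.

There are $K\ge2$ arms and a known horizon $T\ge K\vee3$. Arm $a$ supplies i.i.d. rewards $X_{a,1},X_{a,2},\dots$ in $[0,1]$, independently of the other arms, with unknown mean $\mu_a$ and variance $\sigma_a^2$. For the analysis, label an optimal arm as arm 1 and put $\Delta_a=\mu_1-\mu_a$. With $n_{a,T}$ the final number of pulls of arm $a$, write

$$\mathrm{Reg}(T)=\sum_a\Delta_an_{a,T},\qquad V=\sum_{a\ne1}\sigma_a^2,\qquad m=\max_{a\ne1}\sigma_a .$$

Fan et al. [5] discovered that noise in the *optimal* arm can lower the regret. By their Theorems 2 and 5, UCB-V with a sufficiently large exploration constant satisfies, with probability at least $1-3K/T^2$,[^1]

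$$\mathrm{Reg}(T)\lesssim\Phi(\sigma_1,V)\sqrt{T\log T}+K\log T,\qquad \Phi(\sigma,V)\equiv\frac{V}{\sqrt V+\sigma}.\tag{1}$$

[^1]: The additive term is printed in [5] as $(K-1)\sqrt{\rho\log T}$, but their estimate (32) gives order $K\rho\log T$. The larger order is needed: UCB-V pulls a deterministic arm with a constant gap on the order of $\rho\log T$ times.

Their lower bound covers two arms and leaves a logarithmic gap. For policies whose expected regret is at most $c_T\sqrt{TV}$, its proof gives $\sigma_2^2\sqrt T/(\sigma_1c_T)$ on a family of instances [5, Eq. (39)]. At $c_T=\sqrt{\log T}$, this is a factor $\log T$ below (1). For $K$ arms, optimality up to logarithms is left as a conjecture [5, Appendix B].

We close both gaps. Table 1 summarizes the rates.

| Regime | UCB-V [5] | This paper, probability $1-\delta$ | This paper, expectation |
|---|---|---|---|
| $\sigma_1\le m$ | $\sqrt{TV\log T}$ | $\sqrt{TV\log(1/\delta)}$ | $\sqrt{TV}+m\sqrt{T\log(m/\sigma_1)}$ |
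| $\sigma_1\asymp m$ | $\sqrt{TV\log T}$ | $\sqrt{TV\log(1/\delta)}$ | $\sqrt{TV}$ |
| $\sigma_1\ge2\sqrt V$ | $\frac V{\sigma_1}\sqrt{T\log T}$ | $\frac V{\sigma_1}\sqrt{T\log(1/\delta)}$ | $\frac V{\sigma_1}\sqrt{T/\log(\sigma_1/m)}$ |

Table 1: Leading regret terms when $\sigma_1\wedge m\ge K\log T/\sqrt T$. Section 4 gives matching lower bounds.

The last column comes from a single formula. Set

$$\kappa=\frac{K\log T}{\sqrt T},\qquad h(x,y)=x\sqrt{\log_+\frac{x}{y\vee\kappa}},$$

and define

$$\Psi(\sigma,m,V)\equiv\frac{V}{\sqrt V+h(\sigma,m)}+h(m,\sigma)+\kappa.\tag{2}$$

Our policy has two tunings, one for high probability (H) and one for expectation (E).

| Tuning | $\lambda$ | $L$ | $\Theta(\sigma,m,V)$ | $\omega(s,\theta)$ |
|---|---|---|---|---|
| (H), for $0<\delta\le1/3$ | $\log(1/\delta)$ | $\log(T/\delta)$ | $\Phi(\sigma,V)$ | $s\vee\theta$ |
| (E) | $1$ | $\log T$ | $\Psi(\sigma,m,V)$ | $\theta$ |

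---

**Algorithm 1**

1. **Input:** $K$, $T$ and a tuning. Mark every arm *unresolved* and set $s_a=0$. Pull each arm once.
2. In each round $t=K+1,\dots,T$, let $n_a$ be the number of previous pulls of arm $a$, and perform steps 3–6.
3. If an unresolved arm has $\widehat\sigma_{a,n_a}\ge6\sqrt{L/n_a}$, mark it *resolved* and fix $s_a=2\widehat\sigma_{a,n_a}$ permanently.
4. Compute the budgets $\theta_a=\Theta\big(s_a,\ \max_{b\ne a}s_b,\ \sum_{b\ne a}s_b^2\big)$.
5. For an unresolved arm, set $U_a=\bar X_{a,n_a}+30L/n_a$. For a resolved arm, set
$$U_a=\bar X_{a,n_a}+\frac{30L}{n_a}+5s_a\sqrt{\frac{g_a}{n_a}}-\theta_a\sqrt{\frac\lambda T},\qquad g_a=\lambda+\log_+\frac{Ts_a^2}{n_a\,\omega(s_a,\theta_a)^2}.$$
6. Pull an arm maximizing $U_a$.

---

The arm-dependent width and the negative shift come from Lattimore's Unbalanced MOSS [8], an extension of MOSS [1]. There the noise level is common and known, and the budgets are supplied in advance. Here each budget is learned from the variances of all the arms.

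### 1.1 Contributions

**Refined regret at every confidence level.** Theorem 1 replaces $\sqrt{\log T}$ in (1) by $\sqrt{\log(1/\delta)}$. It recovers (1) at $\delta=T^{-2}$.

**Refined regret in expectation.** Theorem 2 gives expected regret $\mathcal O(\sqrt T\,\Psi)$. Up to a constant, this never exceeds (1). It is smaller by order $\sqrt{\log T}$ for fixed positive variances, and by as much as order $\log T$ when the optimal arm is much noisier than the rest.

**Matching lower bounds.** Theorem 3 proves the $K$-armed conjecture of [5] up to constants. It also shows that no sharper analysis of the UCB-V policy in (1) could give our rates. Theorem 4 shows that each of the three terms in (2) is needed.

**Notation.** We write $[K]=\{1,\dots,K\}$, $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $\log_+x=\log(x\vee1)$. The fractions in (1) and (2) are zero when $V=0$. The mean and variance of the first $n$ rewards of arm $a$, both normalized by $1/n$, are $\bar X_{a,n}$ and $\widehat\sigma_{a,n}^2$. Also $S_{a,n}=n(\bar X_{a,n}-\mu_a)$, with $S_{a,0}=0$. The letters $C,c$ denote positive universal constants that may change between lines.

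## 2 Pathwise bounds for the regret

Everything in this section applies to both tunings. We first record that the budgets tolerate constant-factor errors in the variances.

**Lemma 1.** *The function $\Theta$ is nonincreasing in $\sigma$ and nondecreasing in $m$ and $V$. There is a universal $C_1$ such that, whenever $m^2\le V$, $\sigma'\ge\sigma/4$, $m'\le4m$ and $V'\le16V$,*
$$\Theta(\sigma',m',V')\le C_1\Theta(\sigma,m,V).$$

**Additional notation.** Let $\mathcal E$ be the event that, for all $a\in[K]$ and $n\in[T]$,

$$|\bar X_{a,n}-\mu_a|\le3\sigma_a\sqrt{L/n}+L/n,\qquad|\widehat\sigma_{a,n}-\sigma_a|\le3\sqrt{L/n}.\tag{3}$$

Lemma 3 in Appendix E gives $\mathbb P(\mathcal E^c)\le4KTe^{-3L}$.

Put $\Theta^\star=\Theta(\sigma_1,m,V)$ and $\bar\theta=C_1\Theta^\star$. If $\sigma_1=0$, set $Z=0$. Otherwise let $n_0=T\sigma_1^2/\omega(\sigma_1,\bar\theta)^2$ and

$$Z=\max_{n\le T}\left(\mu_1-\bar X_{1,n}-\frac{30L}n-5\sigma_1\sqrt{\frac{\lambda+\log_+(n_0/n)}n}\right)_+.\tag{4}$$

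This variable controls how far the optimal arm can be underestimated.

**Lemma 2.** *Under (H), $Z\le6\bar\theta\sqrt{\lambda/T}$ with probability at least $1-\delta/3$. Under (E), $\mathbb EZ\le C\bar\theta/\sqrt T+T^{-2}$.*

The next proposition is the main step.

**Proposition 1.** *There are a deterministic set $\mathcal N'\subset[K]\setminus\{1\}$ and deterministic numbers $\vartheta_a>0$ with*

$$\sum_{a\in\mathcal N'}\frac{\sigma_a^2}{\vartheta_a}\le C\Theta^\star,\tag{5}$$

*such that, on $\mathcal E$,*

$$\mathrm{Reg}(T)\le C\big(\Theta^\star\sqrt{\lambda T}+KL\big)+2TZ+\sum_{a\in\mathcal N'}M_a,\qquad M_a\equiv\sup_{n\ge0}\Big(S_{a,n}-\frac{n\vartheta_a}2\sqrt{\frac\lambda T}\Big).\tag{6}$$

The proofs are in Appendix B.

**Why unresolved variances do no harm.** A budget is computed from resolved arms only, so it may be far smaller than its value at the true variances. An arm with a large gap may never be resolved at all. However, only arms with $\Delta_a\lesssim\sigma_a^2$ matter. While such an arm is unresolved, its index exceeds $\mu_1$ by a multiple of its variance, and less noisy arms cannot become expensive. The relevant variances are therefore learned, in effect, in decreasing order. This yields the deterministic numbers $\vartheta_a$.

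## 3 Refined regret for variance-aware decision making

### 3.1 The high-probability regime

**Theorem 1.** *Let $0<\delta\le1/3$. On every instance, Algorithm 1 with tuning (H) satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le C\left(\frac{V}{\sqrt V+\sigma_1}\sqrt{T\log\frac1\delta}+K\log\frac T\delta\right).\tag{7}$$

At fixed confidence, the leading term has no logarithm of $T$, of $K$, or of a variance ratio.

### 3.2 Expected regret

**Theorem 2.** *On every instance, Algorithm 1 with tuning (E) satisfies $\mathbb E\,\mathrm{Reg}(T)\le C\sqrt T\,\Psi(\sigma_1,m,V)$. Explicitly,*

$$\mathbb E\,\mathrm{Reg}(T)\le C\left(\frac{V\sqrt T}{\sqrt V+\sigma_1\sqrt{\log_+\frac{\sigma_1}{m\vee\kappa}}}+m\sqrt{T\log_+\frac m{\sigma_1\vee\kappa}}+K\log T\right).$$

Both theorems are proved in Appendix C.

**Comparison with UCB-V.** Since $h(\sigma,m)\ge\sigma$ whenever $\sigma\ge e(m\vee\kappa)$, we always have

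$$\sigma\le e(m\vee\kappa)+h(\sigma,m).\tag{8}$$

Hence the first term of (2) is at most $4\Phi$ if $\sqrt V\ge\kappa$, and at most $\kappa$ otherwise. The second term vanishes unless $m>\sigma_1$, in which case it is at most $\sqrt{V\log T}\le2\Phi\sqrt{\log T}$. So Theorem 2 is never worse in order than (1).

For an example of the gain, take $K=2$, $\sigma_1=1/4$ and $\sigma_2=T^{-1/8}$. Then (1) gives $T^{1/4}\sqrt{\log T}$, which is tight for UCB-V by Theorem 3 below. Theorem 2 gives $T^{1/4}/\sqrt{\log T}$.

## 4 Optimality of the refined regret

A policy that always pulls arm 1 has no regret when that arm is optimal. As in [5, 8], a lower bound must therefore assume some guarantee on the instances where another arm is optimal. The proofs for this section are in Appendix D.

**Theorem 3.** *Fix $\sigma_1,\dots,\sigma_K\in[0,1/4]$ with $m>0$. Let $0<\delta\le1/16$ and $m\sqrt{T\log(1/\delta)}\le R\le T/12$. Suppose a policy has $\mathbb P(\mathrm{Reg}(T)>R)\le\delta$ on every instance with these standard deviations whose unique optimal arm is some $a\ne1$ with $\sigma_a>0$. Then, on some instance with the same standard deviations and with arm 1 optimal,*

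$$\mathbb P\left(\mathrm{Reg}(T)\ge\frac{VT\log(1/\delta)}{192R}\right)\ge\frac13 .$$

*The policy may know all the variances.*

**Optimality of Theorem 1.** Let $R_0=\sqrt{(V+\sigma_1^2)T\log(1/\delta)}$. Suppose a policy satisfies (7) on all instances with a constant $A\ge1$, and that

$$K\log(T/\delta)\le R_0\le T/(24A).$$

For fixed variances, this holds for all large $T$, uniformly in $\delta\in[T^{-2},1/16]$. Whichever arm is optimal, the right side of (7) is at most $2AR_0$. Theorem 3 with $R=2AR_0$ gives an instance on which, with probability at least $1/3$,

$$\mathrm{Reg}(T)\ge\frac{\Phi(\sigma_1,V)\sqrt{T\log(1/\delta)}}{384A}.$$

Thus the leading term of (7) is sharp at each such variance profile. Taking $\delta=3K/T^2$ proves the conjecture of [5] without logarithmic loss. It also shows that any policy with guarantee (1), including UCB-V, has worst-case *expected* regret of order at least $\Phi\sqrt{T\log T}$ at these profiles.

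**A logarithm that survives in expectation.** A policy with very small expected regret when a noisy arm is optimal must be slow to abandon that arm when it is not.

**Proposition 2.** *Consider instances with standard deviations $(\sigma,m,0,\dots,0)$, where $0\le\sigma\le1/4$ and $0<m\le1/4$. Let $8\le y\le T$. Suppose a policy has expected regret at most $e^{-y}m\sqrt T$ whenever arm 2 is uniquely optimal. Then it has expected regret at least $m\sqrt{Ty}/12$ on one such instance with arm 1 optimal.*

Taking $\sigma=0$ and $m=1/4$ shows that no policy has expected regret $C\sqrt{TV}+o(\sqrt T)$ uniformly over two-armed instances. So the logarithm in (1) cannot simply be deleted in expectation.

**Optimality of Theorem 2.** Let $\mathcal V(\sigma,m,V)$ be the class of instances in which arm 1 is optimal with standard deviation $\sigma$, while the other arms have standard deviations at most $m$ and total variance at most $V$. By Theorem 2 and Lemma 1, Algorithm 1 has expected regret at most $C\sqrt T\,\Psi(\sigma,m,V)$ throughout this class.

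**Theorem 4.** *For every $A\ge1$ there are $c_A>0$ and $T_A$ with the following property. Let $T\ge T_A\vee K^2$, and suppose a policy satisfies the bound of Theorem 2 on all instances, with $A$ in place of $C$. Then, for all $\sigma,m\in[0,1/4]$ and $m^2\le V\le(K-1)m^2$,*

$$\sup_{\nu\in\mathcal V(\sigma,m,V)}\mathbb E_\nu\mathrm{Reg}(T)\ge c_A\sqrt T\,\Psi(\sigma,m,V).$$

**Conclusion.** The refined regret has leading order $\Phi\sqrt{T\log(1/\delta)}$ at confidence $1-\delta$, and order $\Psi\sqrt T$ in expectation. Both are attained without knowing the variances. Optimality here means that a policy keeping the guarantee cannot improve it anywhere in the stated ranges by more than a constant. It does not exclude incomparable guarantees. We have not optimized the constants, and we do not claim that the additive term in (7) is sharp for fixed $\delta$.

## A Additional related works

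**Variance-aware decision making.** Mukherjee et al. [11] combine variance estimates with elimination and obtain a gap-free bound of order $\sqrt{KT}$. Qin et al. [12] obtain a leading term $\sqrt{\mu_1(1-\mu_1)KT\log K}$. Neither bound captures the benefit of a noisy optimal arm. The revision [6] of [5] gives a sharp stability criterion and inference results for two-armed UCB-V. We do not study stability here.

**Trade-offs in regret.** Lattimore [8] characterizes, for a common known noise level, how worst-case regret can be traded between possible optimal arms. Besides the form of our index, the construction in Theorem 3 follows his: reflect one suboptimal mean at a time. Simchi-Levi et al. [13] study the trade-off between expected regret and its tail.

**Tools.** Estimating variances up to constant factors is also a step in variance-dependent best-arm identification [9]. Lemma 2 uses the peeling argument behind MOSS [1]. The summation used for (5) is standard in adaptive online learning [3]. Our change of measure is the data-processing argument presented in [7].

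## B Proofs for Section 2

### B.1 Proof of Lemma 1

The function $h(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$. For each $H\ge0$, the function $V/(\sqrt V+H)$ is nondecreasing in $V$. This proves monotonicity, so it remains to bound $\Theta(\sigma/4,4m,16V)$.

Under (H), we have $\Phi(\sigma/4,16V)\le64\Phi(\sigma,V)$. Under (E), let $r=\sigma/(m\vee\kappa)$.

**Case 1: $r\ge256$.** Then $h(4m,\sigma/4)=0$. Also $(\sigma/4)/(4m\vee\kappa)\ge r/16\ge\sqrt r$, so $h(\sigma/4,4m)\ge h(\sigma,m)/6$. The first term of (2) therefore grows by at most a constant factor.

**Case 2: $r<256$.** Then $h(\sigma,m)\le C(\sqrt V\vee\kappa)$. It follows that $m\le\sqrt V\le C\Psi(\sigma,m,V)$, using the first term of (2) if $\sqrt V\ge\kappa$ and the last term otherwise. The new first term is at most $4\sqrt V$. The new second term satisfies

$$h(4m,\sigma/4)\le4h(m,\sigma)+4m\sqrt{\log16}.$$

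Both are at most $C\Psi(\sigma,m,V)$. ∎

### B.2 Proof of Lemma 2

Assume $\sigma_1>0$. For $j\in\mathbb Z$, let $\ell_j=2^{-j}n_0$ and $I_j=\{n\in[T]:\ell_j/2<n\le\ell_j\}$. At most $T$ of these blocks are nonempty. Let $\xi$ be the least $y\ge0$ such that

$$-S_{1,n}\le\sigma_1\sqrt{2\ell_j(y+|j|)}+L\qquad\text{for all }j\text{ and }n\in I_j.$$

Apply the maximal Bernstein inequality (17) to each nonempty block, with $x=(y+|j|)\wedge3L$. This gives

$$\mathbb P(\xi>y)\le3e^{-y}+Te^{-3L}.\tag{9}$$

For $n\in I_j$, the definition of $\xi$ implies

$$\mu_1-\bar X_{1,n}-L/n\le2\sigma_1\sqrt{(\xi+|j|)/n}.$$

Write $z=\sigma_1/\sqrt{n_0}$, and consider the contribution of each block to (4).

- If $j<0$, the contribution is at most $2z\sqrt{(\xi+|j|)2^{1-|j|}}\le2z\sqrt{\xi+1}$. These blocks are empty when $n_0\ge T$.
- If $j\ge0$, then $25(\lambda+\log_+(n_0/n))\ge25(\lambda+j\log2)\ge4(6\lambda+4j)$. The contribution is therefore zero unless $\xi>6\lambda+3j$. In that case $j<\xi/3$, and the contribution is at most $2z\sqrt{(\xi+j)2^{j+1}}\le Cz2^{\xi/3}$.

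Under (H), either $n_0=T$ or $z=\bar\theta/\sqrt T$. In both cases, $\xi\le6\lambda$ implies $Z\le6\bar\theta\sqrt{\lambda/T}$. By (9), the complementary event has probability at most $3\delta^6+\delta^3/T^2\le\delta/3$.

Under (E), we have $z=\bar\theta/\sqrt T$ and $Z\le1\wedge Cz2^{\xi/3}$. By (9), $\mathbb P(Z>u)\le3(Cz/u)^4+T^{-2}$ for $u\ge Cz$. Integrating over $0\le u\le1$ completes the proof. ∎

### B.3 Proof of Proposition 1

We work on $\mathcal E$.

**(Step 1). Bounds on the indices.** When an arm becomes resolved, (3) gives $|\widehat\sigma_{a,n_a}-\sigma_a|\le\widehat\sigma_{a,n_a}/2$. Hence

$$\sigma_a\le s_a\le4\sigma_a\qquad\text{for every resolved arm}.\tag{10}$$

An unresolved arm has $\sigma_a\le9\sqrt{L/n_a}$, and so $|\bar X_{a,n_a}-\mu_a|\le28L/n_a$. Hence

$$U_a\ge\mu_a+2L/n_a\ge\mu_a+2\sigma_a^2/81\qquad\text{for every unresolved arm}.\tag{11}$$

Under (H), $g_a\le\lambda+\log T=L$. Under (E), $s_a\le1$ and $\theta_a\ge\kappa\ge T^{-1/2}$, so $g_a\le3L$. By (3) and (10), every arm therefore satisfies

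$$U_a\le\mu_a+38\sigma_a\sqrt{L/n_a}+31L/n_a.\tag{12}$$

If arm 1 is resolved, Lemma 1 and (10) give $\theta_1\le\bar\theta$. The ratio $s/\omega(s,\theta)$ is nondecreasing in $s$ and nonincreasing in $\theta$, so $g_1\ge\lambda+\log_+(n_0/n_1)$. Using (4) in this case, and (11) when arm 1 is unresolved, we obtain in every round

$$U_1\ge\mu_1-Z',\qquad Z'\equiv Z+\bar\theta\sqrt{\lambda/T}.\tag{13}$$

**(Step 2). Inexpensive arms.** Let $N_a=n_{a,T}-1$. Then $\mathrm{Reg}(T)\le K+\sum_aN_a\Delta_a$, and we need only consider arms with $N_a\ge1$ and $\Delta_a>0$. At the last pull of such an arm, its count is $N_a$ and its index is maximal. Define

$$\mathcal N=\{a:\Delta_a\le\sigma_a^2/81\},\qquad\mathcal N'=\{a\in\mathcal N:\Delta_a>0\}.$$

Note that $1\in\mathcal N$, and that every arm in $\mathcal N'$ has positive variance.

If $a\notin\mathcal N$, then (12) and (13) give

$$N_a\Delta_a\le N_aZ'+38\sqrt{81LN_a\Delta_a}+31L,$$

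so $N_a\Delta_a\le2N_aZ'+CL$.

Suppose next that some $b\in\mathcal N$ with $\sigma_b>0$ is unresolved at the last pull of $a$. By (11), $U_a\ge U_b\ge\mu_1+\sigma_b^2/81$ in that round. Then (12) gives

$$N_a\Delta_a\le38\sigma_a\sqrt{N_aL}-\frac{N_a\sigma_b^2}{81}+31L\le CL\Big(1+\frac{\sigma_a^2}{\sigma_b^2}\Big).\tag{14}$$

Let $\mathcal A$ be the set of $a\in\mathcal N'$ with $N_a\ge1$ such that every $b\in\mathcal N$ with $\sigma_b\ge\sigma_a$, including $a$ itself, is resolved at the last pull of $a$. We have shown that $N_a\Delta_a\le2N_aZ'+CL$ for all $a\notin\mathcal A$.

For $a\in\mathcal A$, evaluate $\theta_a$ and $g_a$ at the last pull of $a$. By (13),

$$N_a\Delta_a\le N_aZ'+30L+S_{a,N_a}+5s_a\sqrt{N_ag_a}-N_a\theta_a\sqrt{\lambda/T}.\tag{15}$$

**(Step 3). Deterministic budgets.** Fix an arm $a_0$ of largest variance in $\mathcal N$, so that $\sigma_{a_0}\ge\sigma_1$. Put $H=\sigma_1$ under (H) and $H=h(\sigma_1,m)$ under (E). In both cases $V/(\sqrt V+H)\le\Theta^\star$. For $a\in\mathcal N'\setminus\{a_0\}$, define

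$$W_a=\sum_{b\in\mathcal N:\ \sigma_b\ge\sigma_a}\sigma_b^2,\qquad\vartheta_a=\frac{\sqrt{W_a}+H}{6C_1}.$$

If $a_0\in\mathcal N'$, also define $\vartheta_{a_0}=\sigma_{a_0}$.

List $\mathcal N'\setminus\{a_0\}$ in order of decreasing variance. Each $W_a$ is at least the corresponding partial sum of variances. For positive numbers, $\sum_ix_i/\sqrt{x_1+\dots+x_i}\le2\sqrt{\sum_ix_i}$. Therefore

$$\sum_{a\in\mathcal N'\setminus\{a_0\}}\frac{\sigma_a^2}{\sqrt{W_a}+H}\le\frac{V}{(\sqrt V/2)\vee H}\le\frac{3V}{\sqrt V+H}\le3\Theta^\star.$$

If $a_0\in\mathcal N'$, then $\sigma_1\le\sigma_{a_0}\le m$, so $\sigma_{a_0}\le\sqrt V\le2\Theta^\star$. This proves (5).

We claim that $\theta_a\ge\vartheta_a$ for $a\in\mathcal A\setminus\{a_0\}$. Put $W'=W_a-\sigma_a^2$. Then $W'\ge\sigma_{a_0}^2\ge\sigma_a^2$, so $W'\ge W_a/2$. All arms counted in $W_a$ are resolved at the last pull of $a$. Lemma 1 and (10) thus give

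$$C_1\theta_a\ge\Theta(\sigma_a,\sigma_{a_0},W').$$

Under (H), the right side is at least $\sqrt{W'}/2$. This is at least $(\sqrt{W_a}+H)/6$, because $W_a\ge\sigma_1^2$. Under (E), we have $h(\sigma_a,\sigma_{a_0})=0$ and $h(\sigma_{a_0},\sigma_a)\ge h(\sigma_1,m)$, so the right side is at least $\sqrt{W'}+H$. The claim follows.

**(Step 4). Arms in $\mathcal A\setminus\{a_0\}$.** Since $\omega(s,\theta)\ge\theta$ and $\log_+x\le x$,

$$5s_a\sqrt{N_ag_a}\le5s_a\sqrt{N_a\lambda}+\frac{5\sqrt T\,s_a^2}{\theta_a}\le\frac{N_a\theta_a}2\sqrt{\frac\lambda T}+\frac{18\sqrt{\lambda T}\,s_a^2}{\theta_a}.$$

Insert this into (15), and use $\theta_a\ge\vartheta_a$ and (10). We get

$$N_a\Delta_a\le N_aZ'+30L+M_a+C\sqrt{\lambda T}\,\sigma_a^2/\vartheta_a .$$

By (5), the last terms sum to at most $C\Theta^\star\sqrt{\lambda T}$.

**(Step 5). The noisiest arm.** Suppose $a=a_0\in\mathcal A$. Write $u=\sigma_a$, so that $\sigma_1\le u\le m$ and $u\le2\Theta^\star$. We show that

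$$N_a\Delta_a\le N_aZ'+M_a+CL+C\Theta^\star\sqrt{\lambda T}.\tag{16}$$

By the definition of $M_a$, we have $S_{a,N_a}\le M_a+u\sqrt{\lambda T}/2$. Since $N_a\log(T/N_a)\le T$, we also have

$$N_ag_a\le T\Big(\lambda+1+2\log_+\frac{s_a}{\omega(s_a,\theta_a)}\Big).$$

Under (H), the logarithm vanishes, and (15) gives (16).

Under (E), it suffices to know that $u/\theta_a\le C(u/\sigma_1)^3$, where the right side is infinite if $\sigma_1=0$. Indeed, together with $\theta_a\ge\kappa$ and $s_a\le4u$, this implies

$$s_a\sqrt{\log_+(s_a/\theta_a)}\le C\big(u+h(u,\sigma_1)\big)\le C\big(u+h(m,\sigma_1)\big)\le C\Theta^\star.$$

So assume $\sigma_1>0$. There are three cases.

- Suppose arm 1 is resolved at the last pull of $a$. By Lemma 1 and (10),
$$C_1\theta_a\ge\Psi(u,\sigma_1,\sigma_1^2)\ge\frac{\sigma_1^2}{\sigma_1+h(u,\sigma_1)}\ge\frac{\sigma_1^3}{2u^2},$$
because both terms of the denominator are at most $u^2/\sigma_1$. This is the required inequality.
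- Suppose $u/\kappa\le(u/\sigma_1)^2$. The required inequality follows from $\theta_a\ge\kappa$.
- Otherwise arm 1 is unresolved at the last pull of $a$, and $(u/\sigma_1)^2<u/\kappa$. Then (14) with $b=1$ gives $N_a\Delta_a\le CL(1+u/\kappa)\le C(L+u\sqrt T)$, which implies (16) directly.

Adding the bounds of Steps 2, 4 and 5, and using $\sum_aN_a\le T$, proves (6). ∎

## C Proofs for Section 3

For $a\in\mathcal N'$, let $\beta_a=1+2\sqrt{T/\lambda}\,\sigma_a^2/\vartheta_a$. Inequality (18) gives $\mathbb P(M_a>x\beta_a)\le e^{-x}$. Consequently $\mathbb EM_a\le\beta_a$ and $\mathbb Ee^{M_a/(2\beta_a)}\le2$. By (5),

$$\beta\equiv\sum_{a\in\mathcal N'}\beta_a\le K+C\Theta^\star\sqrt{T/\lambda}.$$

### C.1 Proof of Theorem 1

If $\mathcal N'$ is nonempty, convexity with weights $\beta_a/\beta$ gives $\mathbb E\exp(\sum_aM_a/(2\beta))\le2$. So, outside an event of probability at most $2\delta^4\le\delta/3$,

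$$\sum_aM_a\le8\lambda\beta\le8KL+C\Theta^\star\sqrt{\lambda T}.$$

This bound is trivial if $\mathcal N'$ is empty. Lemma 2 gives $TZ\le C\Theta^\star\sqrt{\lambda T}$ outside another event of probability at most $\delta/3$. Finally, $\mathbb P(\mathcal E^c)\le4\delta^3/T\le\delta/3$. Substituting into (6) proves (7). ∎

### C.2 Proof of Theorem 2

Here $\mathbb P(\mathcal E^c)\le4/T$, and always $\mathrm{Reg}(T)\le T$. The variables $Z$ and $M_a$ are nonnegative. Hence (6) and Lemma 2 give

$$\mathbb E\,\mathrm{Reg}(T)\le4+C\big(\Theta^\star\sqrt T+KL\big)+2T\,\mathbb EZ+\beta\le C\big(\Theta^\star\sqrt T+KL\big).$$

Since $KL=\kappa\sqrt T\le\Theta^\star\sqrt T$, the theorem follows. ∎

## D Proofs for Section 4

For $0\le\sigma\le1/4$ and $|d|\le1/4$, let $Q(\sigma,d)$ be the law on $\{\frac12\pm\sqrt{\sigma^2+d^2}\}$ with mean $\frac12+d$. It is supported in $[0,1]$ and has variance exactly $\sigma^2$. For $\sigma>0$, bounding the Kullback–Leibler divergence by the chi-square divergence gives

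$$\mathsf{KL}\big(Q(\sigma,-d)\,\|\,Q(\sigma,d)\big)\le4d^2/\sigma^2 .$$

We combine this bound with the change of measure in Lemma 4.

### D.1 Proof of Theorem 3

Let $\lambda=\log(1/\delta)$ and $d=3R/T\le1/4$. In the instance $\nu$, arm 1 has law $Q(\sigma_1,0)$ and each arm $a\ne1$ has law $Q(\sigma_a,-d)$.

For $a\ne1$ with $\sigma_a>0$, obtain $\nu_a$ from $\nu$ by changing arm $a$ to $Q(\sigma_a,d)$. Set

$$t_a=\frac{\lambda\sigma_a^2}{16d^2}\le\frac T2,\qquad E_a=\{n_{a,T}\le t_a\}.$$

Under $\nu_a$, the event $E_a$ forces regret at least $dT/2>R$. Hence $\mathbb P_{\nu_a}(E_a)\le\delta$. Lemma 4 gives

$$\lambda\,\mathbb P_\nu(E_a)\le\lambda/4+\log2\le\lambda/2.$$

Under $\nu$, the regret is at least $Y=d\sum_at_a\mathbf 1\{E_a^c\}$. Put $y=d\sum_at_a=\lambda VT/(48R)$. Then $0\le Y\le y$ and $\mathbb E_\nu Y\ge y/2$. It follows that $\mathbb P_\nu(Y\ge y/4)\ge1/3$. ∎

### D.2 Proof of Proposition 2

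Let $d=m\sqrt{y/(8T)}$, so that $m/\sqrt T\le d\le1/4$. Give arm 1 the law $Q(\sigma,0)$, and let arms $3,\dots,K$ always return zero. Arm 2 has law $Q(m,-d)$ under $\nu$ and $Q(m,d)$ under $\nu'$.

Let $E=\{n_{2,T}\le T/2\}$. Markov's inequality gives

$$\mathbb P_{\nu'}(E)\le\frac{e^{-y}m\sqrt T}{dT/2}\le2e^{-y}.$$

By Lemma 4, $\mathbb P_\nu(E)\le(y/4+\log2)/(y-\log2)\le1/2$. Therefore $\mathbb E_\nu\mathrm{Reg}(T)\ge dT/4\ge m\sqrt{Ty}/12$. ∎

### D.3 Proof of Theorem 4

Let $B$ be the supremum in the statement. Put $H=h(\sigma,m)$ and $F=V/(\sqrt V+H)$, so that $\Psi=F+h(m,\sigma)+\kappa$. Since $K\le\sqrt T$, we have $\kappa\le\log T$, $\sqrt V\le T^{1/4}$ and $H\le\sqrt{\log T}$. Throughout, $T$ is large in terms of $A$ only.

**(Step 1). The term $\kappa$.** In $\nu$, let arm 1 have law $Q(\sigma,0)$ and let all other arms return zero. For $a\ne1$, obtain $\nu_a$ by changing arm $a$ to Bernoulli$(3/4)$. The divergence from the old law to the new one is $\log4$.

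Under $\nu_a$, every other arm has gap at least $1/4$. The assumed guarantee bounds the expected regret by

$$A\sqrt T\,\Psi(\sqrt3/4,\sigma,\sigma^2)\le A\sqrt T(1/4+\kappa)\le2A\sqrt T\log T.$$

Hence $\mathbb P_{\nu_a}(n_{a,T}\le T/2)\le16A\log T/\sqrt T\le T^{-1/4}$. Lemma 4 with $t=(\log T)/32$ now gives $\mathbb P_\nu(n_{a,T}\le t)\le1/2$. All suboptimal gaps under $\nu$ equal $1/2$, so

$$B\ge(K-1)t/4\ge\kappa\sqrt T/256.$$

If $m=0$, this completes the proof. Assume from now on that $m>0$.

**(Step 2). The term $F$.** If $\sqrt V\le\kappa$, then $F\le\kappa$ and Step 1 suffices. Otherwise, give arm 1 standard deviation $\sigma$, give $k=\lfloor V/m^2\rfloor$ arms standard deviation $m$, and make the rest deterministic. Then $V/2\le km^2\le V$.

When one of these $k$ arms is optimal, (8) shows that the value of $\Psi$ for that instance is at most

$$\sqrt V+\sigma+H+\kappa\le4(\sqrt V+H+\kappa)\le8(\sqrt V+H).$$

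By Markov's inequality, the probability hypothesis of Theorem 3 holds with $\delta=1/16$ and $R=128A\sqrt T(\sqrt V+H)$. This $R$ lies in the permitted range for large $T$. The resulting instance belongs to $\mathcal V(\sigma,m,V)$, so

$$B\ge\frac13\cdot\frac{(V/2)T\log16}{192R}\ge\frac cA\,F\sqrt T.$$

**(Step 3). The term $h(m,\sigma)$.** Let $r=m/(\sigma\vee\kappa)$. We may assume $r>1$, since otherwise the term vanishes. Then $H=0$ and $F=\sqrt V\ge m$.

Put $y_A=16\vee2\log(2A)$. If $\log r<y_A$, then $h(m,\sigma)\le\sqrt{y_A}\,F$, and Step 2 suffices.

Otherwise, consider the standard deviations $(\sigma,m,0,\dots,0)$. When arm 2 is optimal, the expected regret is at most

$$A\sqrt T\,\Psi(m,\sigma,\sigma^2)\le A\sqrt T(\sigma+\kappa)\le\frac{2A}r\,m\sqrt T.$$

Apply Proposition 2 with $y=\log(r/(2A))$, which satisfies $8\le\frac12\log r\le y\le T$. It gives $B\ge h(m,\sigma)\sqrt T/17$.

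Each term of $\sqrt T\,\Psi$ is thus at most $B$ times a constant depending only on $A$. ∎

## E Auxiliary results

Let $S_n$ be a sum of $n$ i.i.d. centered variables in $[-1,1]$ with variance $\sigma^2$. Bernstein's inequality [4, Chapter 2], in the maximal form obtained from Doob's inequality, states that for $\ell,x>0$,

$$\mathbb P\Big(\max_{n\le\ell}S_n>\sigma\sqrt{2\ell x}+x/3\Big)\le e^{-x}.\tag{17}$$

For $\epsilon,x>0$, we also have

$$\mathbb P\Big(\sup_{n\ge0}(S_n-n\epsilon)>x(1+\sigma^2/\epsilon)\Big)\le e^{-x}.\tag{18}$$

To see this, put $\eta=(1+\sigma^2/\epsilon)^{-1}\le1$. Then $\mathbb Ee^{\eta S_1}\le1+\eta^2\sigma^2\le e^{\eta\epsilon}$. So $e^{\eta(S_n-n\epsilon)}$ is a nonnegative supermartingale, and Ville's inequality gives (18).

**Lemma 3.** *The event in (3) satisfies $\mathbb P(\mathcal E^c)\le4KTe^{-3L}$.*

*Proof.* Fix $a$ and $n$. By (17) with $x=3L$, applied to both signs, the first inequality of (3) fails with probability at most $2e^{-3L}$.

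The second inequality is trivial for $n=1$. For $n\ge2$, let $\widetilde\sigma^2=n\widehat\sigma_{a,n}^2/(n-1)$. Theorem 10 of [10] states that, for i.i.d. variables in $[0,1]$,

$$\mathbb P\big(|\widetilde\sigma-\sigma_a|>\sqrt{2x/(n-1)}\big)\le2e^{-x}.$$

Take $x=3L$. Outside this event,

$$|\widehat\sigma_{a,n}-\sigma_a|\le\sqrt{6L/n}+\sigma_a\big(1-\sqrt{1-1/n}\big)\le\sqrt{6L/n}+\frac1{2n}\le3\sqrt{L/n}.$$

A union bound over $a$ and $n$ finishes the proof. ∎

**Lemma 4.** *Suppose $\nu$ and $\nu'$ differ only in arm $a$, and the Kullback–Leibler divergence from its law under $\nu$ to its law under $\nu'$ is at most $D$. Let $t\ge0$, $E=\{n_{a,T}\le t\}$ and $0<q<1$. For any policy with $\mathbb P_{\nu'}(E)\le q$,*

$$\mathbb P_\nu(E)\log(1/q)\le tD+\log2.$$

*Proof.* The event $E$ says that the policy never requests reward number $\lfloor t\rfloor+1$ from arm $a$. It is therefore determined by the first $\lfloor t\rfloor$ rewards of that arm, the rewards of the other arms, and the policy's internal randomness. The divergence between the two laws of these variables is at most $tD$.

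By data processing, the binary divergence between $\mathbb P_\nu(E)$ and $\mathbb P_{\nu'}(E)$ is also at most $tD$. Since binary entropy is at most $\log2$, that divergence is at least $\mathbb P_\nu(E)\log(1/q)-\log2$. ∎
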